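# A SHORT PROOF OF THE NIEMIRO–WESOŁOWSKI THEOREM ON FIXED PRECISION OPTIMAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro and Wesołowski showed, under a positivity assumption and with sample sizes treated as arbitrary positive reals, that the best common precision of subpopulations in two-stage sampling is determined by the largest eigenvalue of a certain symmetric matrix. We prove their theorem in full from the Cauchy–Schwarz inequality and Rayleigh's principle. The proof needs no compactness argument for the set of allocations, no Lagrange multipliers and no Perron–Frobenius theorem.

*Mathematics Subject Classification*: Primary 62D05; Secondary 15A42.

*Key words and phrases*: survey sampling, subpopulation, optimal allocation, Cauchy–Schwarz inequality, Rayleigh's principle.

**1. Introduction.** A population divided into $L$ subpopulations is to be surveyed in two stages, with total sample sizes $x$ and $y$ at the two stages. Suppose that the $i$th subpopulation receives the shares $x_i,y_i>0$ and that its total is then estimated with squared relative error

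$$V_i(x_i,y_i)=\frac{A_i}{x_i}+\frac{B_i}{y_i}-C_i, \tag{1}$$

where $A_i,B_i,C_i$ are positive constants. The shares should make all these errors equal, and their common value minimal. Assuming that $V_i(x,y)>0$ for all $i$, Niemiro and Wesołowski (2001) identified the minimum as an eigenvalue. They obtain a minimizer by compactness, derive an eigenvector equation by Lagrange multipliers, and select the right eigenvalue by the Perron–Frobenius theorem. Wesołowski and Wieczorkowski (2017) treat more general designs, again with Lagrange multipliers and the Perron–Frobenius theorem. Our comparison is with these two proofs; for later developments of the method see Khan and Wesołowski (2019) and Wesołowski (2019).

We start from the eigenvector instead. Its defining equation, read row by row, exhibits an allocation with equal errors. One inequality then shows that this allocation is optimal, that it is the only optimal one, and that the eigenvalue is simple. The tools are classical. The Cauchy–Schwarz approach to optimal allocation is that of Stuart (1954), and passing to absolute values in a quadratic form is a standard device for positive symmetric matrices [cf. Ninio (1976)]. The weights $v_i^2$ in our inequality are the Lagrange multipliers of Niemiro and Wesołowski. Only the way these tools are combined is offered as new.

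Section 2 recalls the inequality and the origin of (1). Section 3 contains the theorem, its proof and two corollaries. Section 4 revisits the numerical example of the original paper.

**2. Optimal allocation in one subpopulation.** We use the Cauchy–Schwarz inequality in the following form.

PROPOSITION 1. *Let $u_1,\dots,u_L$ be real, and let $x_1,\dots,x_L$ be positive with sum $x$. Then*

$$\frac1x\Big(\sum_i u_i\Big)^2\le\sum_i\frac{u_i^2}{x_i},$$

*with equality if and only if $u_i/x_i$ does not depend on $i$.*

*Proof.* With $s=\sum_i u_i$, the right side minus the left side equals $\sum_i x_i\,(u_i/x_i-s/x)^2$. ■

This also explains formula (1). In the schemes of Niemiro and Wesołowski, the squared relative error in one subpopulation has the form $\sum_h p_h^2/\xi_h+\sum_k q_k^2/\eta_k-C$. Here $\xi_h$ and $\eta_k$ are expected sample sizes at the first and second stage, and $p_h,q_k$ are constants, which we assume positive. By Proposition 1, the minimum for given $\sum_h\xi_h$ and $\sum_k\eta_k$ has the form (1), with $A=(\sum_h p_h)^2$ and $B=(\sum_k q_k)^2$.

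**3. Equal precision in subpopulations.** By an *allocation* we mean a system of real numbers $x_i,y_i$ such that

$$x_i,y_i>0\quad(i=1,\dots,L),\qquad \sum_{i=1}^L x_i=x,\qquad\sum_{i=1}^L y_i=y. \tag{2}$$

We need two facts about a real symmetric matrix $\mathbf M$ with largest eigenvalue $\lambda$. Both are immediate in an orthonormal basis of eigenvectors. First, the multiplicity of $\lambda$ is the dimension of its eigenspace. Second, every unit vector $\mathbf w$ satisfies $\mathbf w^T\mathbf M\mathbf w\le\lambda$, with equality if and only if $\mathbf M\mathbf w=\lambda\mathbf w$ (*Rayleigh's principle*).

**3.1. Main result**

THEOREM 1 (Niemiro and Wesołowski). *Let $x$, $y$ and $A_i,B_i,C_i$, $i=1,\dots,L$, be positive, with $A_i/x+B_i/y-C_i>0$ for all $i$. Let $\mathbf a$, $\mathbf b$, $\mathbf C$ be the column vectors with components $a_i=\sqrt{A_i}$, $b_i=\sqrt{B_i}$, $C_i$, and let $\lambda$ be the largest eigenvalue of*

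$$\mathbf M=\frac1x\,\mathbf a\mathbf a^T+\frac1y\,\mathbf b\mathbf b^T-\operatorname{diag}(\mathbf C).$$

*Then $\lambda$ is positive and simple, and it has an eigenvector $\mathbf v$ with all components positive. Moreover, $\lambda$ is the smallest $F>0$ for which some allocation satisfies*

$$\frac{A_i}{x_i}+\frac{B_i}{y_i}-C_i=F\qquad(i=1,\dots,L), \tag{3}$$

*and the only allocation satisfying (3) with $F=\lambda$ is*

$$x_i^*=\frac{a_iv_i}{\sum_r a_rv_r}\,x,\qquad y_i^*=\frac{b_iv_i}{\sum_r b_rv_r}\,y. \tag{4}$$

*Proof.* Write

$$Q(\mathbf w)=\mathbf w^T\mathbf M\mathbf w=\frac1x\Big(\sum_i a_iw_i\Big)^2+\frac1y\Big(\sum_i b_iw_i\Big)^2-\sum_i C_iw_i^2 .$$

By Rayleigh's principle, $\lambda\ge Q(1,0,\dots,0)=A_1/x+B_1/y-C_1>0$.

*The value $\lambda$ is attained.* Replacing each $w_i$ by $|w_i|$ preserves the norm and does not decrease $Q$. So, by Rayleigh's principle, $\lambda$ has a unit eigenvector $\mathbf v$ with nonnegative components. The numbers $\alpha=\mathbf a^T\mathbf v/x$ and $\beta=\mathbf b^T\mathbf v/y$ are then positive, and the $i$th row of $\mathbf M\mathbf v=\lambda\mathbf v$ reads

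$$\alpha a_i+\beta b_i=(\lambda+C_i)\,v_i .$$

The left side is positive, so $v_i>0$. Thus (4), that is, $x_i^*=a_iv_i/\alpha$ and $y_i^*=b_iv_i/\beta$, is an allocation. Dividing the row by $v_i$ gives $A_i/x_i^*+B_i/y_i^*=\lambda+C_i$, which is (3) with $F=\lambda$.

*Minimality, uniqueness and simplicity.* Take any allocation satisfying (3) and any unit eigenvector $\mathbf w$ for $\lambda$. Proposition 1, applied to the two squares in $Q$, gives

$$\lambda=Q(\mathbf w)\le\sum_i\Big(\frac{A_i}{x_i}+\frac{B_i}{y_i}-C_i\Big)w_i^2=F, \tag{5}$$

with equality if and only if neither $a_iw_i/x_i$ nor $b_iw_i/y_i$ depends on $i$. Hence $\lambda$ is the smallest value of $F$.

If $F=\lambda$, the equality condition with $\mathbf w=\mathbf v$ makes $x_i$ proportional to $a_iv_i$ and $y_i$ proportional to $b_iv_i$. By (2), the allocation is (4).

Finally, the same condition for the allocation (4) and arbitrary $\mathbf w$ says that $a_iw_i/x_i^*=\alpha w_i/v_i$ does not depend on $i$. Hence $\mathbf w$ is a multiple of $\mathbf v$, and $\lambda$ is simple. ■

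**3.2. Corollaries.** The proof shows that the allocation (4) remains optimal when unequal errors are admitted.

COROLLARY 1. *Under the assumptions of Theorem 1, every allocation satisfies $\max_i V_i(x_i,y_i)\ge\lambda$, and equality holds only for (4).*

*Proof.* The inequality in (5) does not use (3), so $\lambda\le\sum_i V_i(x_i,y_i)\,v_i^2$ for every allocation. The weights $v_i^2$ are positive and sum to 1. Hence the maximum is at least $\lambda$. If it equals $\lambda$, then (3) holds with $F=\lambda$, and Theorem 1 applies. ■

The assumptions on the $C_i$ served only to show that $\lambda>0$. This gives the following extension [compare Wesołowski and Wieczorkowski (2017), Th. 3.1, where the matrix is assumed to have exactly one positive eigenvalue].

COROLLARY 2. *Let $x,y,A_i,B_i$ be positive and let the $C_i$ be arbitrary real numbers. If $F$ ranges over all reals, then all conclusions of Theorem 1 and Corollary 1 hold, except possibly the positivity of $\lambda$.* ■

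**4. Numerical example.** Rayleigh's principle and Corollary 1 give

$$Q(\mathbf w)\le\lambda\le\max_i V_i(x_i,y_i)$$

for every unit vector $\mathbf w$ and every allocation. A proposed solution can therefore be checked by hand. In the enterprise survey of Niemiro and Wesołowski (2001), $x=10000$, $y=2000$ and

$$\begin{aligned}
\mathbf a&=(2.75441,\ 2.50996,\ 2.59874,\ 2.57227)^T,\\
\mathbf b&=(0.62892,\ 0.60228,\ 0.61864,\ 0.60082)^T,\\
\mathbf C&=(0.00063,\ 0.00059,\ 0.00028,\ 0.00028)^T.
\end{aligned}$$

We take these figures as exact. The vector $\mathbf w=\frac12(1,1,1,1)^T$ gives $Q(\mathbf w)>0.003028$. Inserting their eigenvector in (4), and rounding so as to keep the totals, yields the pairs $(x_i,y_i)$

$$(2623,510),\quad(2229,456),\quad(2606,528),\quad(2542,506).$$

For these, every $V_i$ is below $0.003038$. Hence $0.003028<\lambda<0.003038$, which is consistent with the rounded value $0.00304$ reported there.
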